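\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IR}{\mathbb R}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{examples}{Examples}
\let\hat=\widehat

\title{A Short Proof of Stein's Identity\\ for Infinitely Divisible Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identity of Averkamp and Houdr\'e, which gives unbiased risk estimates under infinitely divisible noise, is proved for all Lipschitz functions at once, without truncation or approximation.
\end{abstract}

{\small\noindent
{\it AMS subject classifications.} Primary 60E07; Secondary 60E10, 62G07.\\
{\it Key words.} Stein's identity, unbiased risk estimation, zero bias.\par}

\bigskip

For a centered normal variable $X$ with variance $\sigma^2$ and a Lipschitz function $g$, Stein's identity (\cite{S}) reads
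\[
EXg(X+\theta)=\sigma^2Eg'(X+\theta),\qquad \theta\in\IR.
\]
It is used when $X+\theta$ is observed and $\theta$ is estimated by the rule $x+g(x)$. For any centered noise of variance $\sigma^2$, normal or not, the risk of this rule is
\[
E(X+g(X+\theta))^2=\sigma^2+Eg(X+\theta)^2+2EXg(X+\theta).
\]
So if the last expectation can be written as $EK(g)(X+\theta)$, then $\sigma^2+g^2+2K(g)$, evaluated at the observation, estimates the risk without bias. Averkamp and Houdr\'e (\cite[Theorem 2]{AH}) gave such an operator $K$ for infinitely divisible noise. They prove their identity by Fourier analysis when $g$ has compact support, and then remove this restriction by a limiting argument.

The proof below rests on one observation: each side of the identity is the integral of $g'$ against a finite measure. It is therefore enough to test $g(x)=e^{itx}$, and for this $g$ the identity is the derivative of the formula defining the law of $X$. The two measures are known from work on the zero bias transformation (\cite{GR}, \cite{ArH}, \cite{GK}), which is discussed in Remark~\ref{earlier}.

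We write $\hat\mu(t)=\int_\IR e^{itx}\mu(dx)$, and similarly for densities. Besides the basic rules of integration, two textbook facts are used (see \cite[Sections 31 and 26]{B}):
\begin{enumerate}
\item[(a)] If $g:\IR\to\mathbb C$ is Lipschitz, there is a bounded Borel function $g'$ such that $g(x)=g(0)+\int_0^xg'(s)\,ds$ for all $x$.
\item[(b)] Two finite positive Borel measures on $\IR$ with the same Fourier transform are equal.
\end{enumerate}

\begin{theorem}[Averkamp and Houdr\'e]\label{main}
Let $f$ be an infinitely divisible density with finite second moment, given by
\begin{equation}\label{kolm}
\hat f(t)=\exp\left(\int_\IR\frac{e^{ity}-1-ity}{y^2}\,M(dy)\right),
\end{equation}
where $M$ is a finite positive measure and $M(\{0\})=0$. For every Lipschitz $g:\IR\to\IR$, the formula
\begin{equation}\label{K}
K(g)(x):=\int_\IR\frac{g(x+y)-g(x)}{y}\,M(dy)
\end{equation}
defines a bounded continuous real function, and for all $\theta\in\IR$,
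\begin{equation}\label{identity}
\int_\IR xg(x+\theta)f(x)\,dx=\int_\IR K(g)(x+\theta)f(x)\,dx.
\end{equation}
\end{theorem}

\begin{proof}
The integrand in \eqref{K} is continuous in $x$ and bounded by the Lipschitz constant of $g$. Since $M$ is finite, the first assertion follows by dominated convergence. Replacing $g$ by $g(\cdot+\theta)$, we may take $\theta=0$. Let $X$ have density $f$.

Differentiate \eqref{kolm} under the integral signs, as $E|X|<\infty$ and $|(e^{ity}-1)/y|\le|t|$ permit:
\begin{equation}\label{expo}
EXe^{itX}=Ee^{itX}\int_\IR\frac{e^{ity}-1}{y}\,M(dy).
\end{equation}
This is \eqref{identity} for $g(x)=e^{itx}$. At $t=0$ it gives $EX=0$.

For any Lipschitz $g$, real or complex, (a) gives $g(x+y)-g(x)=y\int_0^1g'(x+uy)\,du$ for all $x,y$. Hence
\begin{align*}
EXg(X)=EX(g(X)-g(0))&=E\int_0^1X^2g'(uX)\,du=\int_\IR g'\,d\mu,\\
EK(g)(X)&=E\int_\IR\int_0^1g'(X+uy)\,du\,M(dy)=\int_\IR g'\,d\nu,
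\end{align*}
where, with $u$ ranging over $[0,1]$, $\mu$ is the image of $x^2f(x)\,dx\,du$ under $(x,u)\mapsto ux$, and $\nu$ is the image of $f(x)\,dx\,M(dy)\,du$ under $(x,y,u)\mapsto x+uy$. Both measures are finite and positive, and neither depends on $g$.

Taking $g(x)=e^{itx}$ turns \eqref{expo} into $it\,\hat\mu(t)=it\,\hat\nu(t)$. Thus $\hat\mu=\hat\nu$, at $t=0$ by continuity. By (b), $\mu=\nu$, which is \eqref{identity}.
\end{proof}

\begin{remark}
The density was only a notation for the law of $X$, so the proof also covers laws with atoms, such as the centered Poisson law. A normal component needs no separate argument either. If $M(\{0\})>0$, give the integrands of \eqref{kolm}, \eqref{K} and \eqref{expo} the values $-t^2/2$, $g'(x)$ and $it$ at $y=0$. The integrand of \eqref{K} is then $\int_0^1g'(x+uy)\,du$ for every $y$, and the proof of \eqref{identity} is unchanged, although $K(g)$ need no longer be continuous. The choice $M=\sigma^2\delta_0$ gives Stein's identity. Finally, if $X$ has mean $b$, applying the result to $X-b$ adds the term $bg$ to $K(g)$. This is the general operator of \cite[Remark 3]{AH}.
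\end{remark}

\begin{examples}
Comparing the masses of $\mu$ and $\nu$ shows that $M(\IR)=EX^2=\sigma^2$. Suppose that $\sigma^2>0$, let $Y$ have law $M/\sigma^2$, let $U$ be uniform on $[0,1]$ and independent of $Y$, and put $V=UY$. Then
\[
K(g)(x)=\sigma^2Eg'(x+V).
\]
For soft thresholding at level $\lambda$ we have $g(x)^2=\min(x^2,\lambda^2)$ and $g'=-\mathbf 1_{[-\lambda,\lambda]}$. The unbiased risk estimate is therefore
\[
\sigma^2+\min(x^2,\lambda^2)-2\sigma^2P(|x+V|\le\lambda).
\]

\noindent
1. For the Laplace law of variance one, $M(dy)=|y|e^{-\sqrt2|y|}dy$, and $V$ has density $\int_{|v|}^\infty e^{-\sqrt2y}dy=f(v)$. The probability above is $F(x+\lambda)-F(x-\lambda)$, where $F$ is the Laplace distribution function. This agrees with the first example of \cite{AH}.

\medskip\noindent
2. For the centered Gamma law of shape $a$ and scale one, $M(dy)=aye^{-y}dy$ on $(0,\infty)$ and $\sigma^2=a$. Here $V$ is a standard exponential variable, and the probability is $e^{-(-\lambda-x)_+}-e^{-(\lambda-x)_+}$.
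\end{examples}

\begin{remark}
If one prefers to quote neither (a) nor (b), Theorem~\ref{main} can be deduced from \eqref{expo} by one explicit approximation. Let $g$ be $L$-Lipschitz and let $U_1,\ldots,U_{n^3}$ be independent and uniform on $[-1,1]$. Put $\xi_j(x)=n$ if $U_j\le\sin(x/n)$, and $\xi_j(x)=-n$ otherwise. Let $S_n(x)$ be the average of the $\xi_j(x)$, and let $p_n(x)=Eg(S_n(x))$. Since $P(\xi_j(x)=\pm n)=(1\pm\sin(x/n))/2$, the function $p_n$ is a polynomial in $\sin(x/n)$. It thus satisfies \eqref{identity}, by \eqref{expo} and linearity. Now $S_n(x)$ has mean $n\sin(x/n)\to x$ and variance at most $1/n$, so
\begin{align*}
|p_n(x)-g(x)|&\le LE|S_n(x)-x|\longrightarrow0,\\
|p_n(x)-p_n(z)|&\le LE|\xi_1(x)-\xi_1(z)|=Ln|\sin(x/n)-\sin(z/n)|\le L|x-z|.
\end{align*}
The difference quotients of $p_n$ are bounded by $L$, and $|xp_n(x)|\le|x|\sup_m|p_m(0)|+Lx^2$. Dominated convergence gives $EXg(X)=EK(g)(X)$. The $p_n$ are the Bernstein polynomials of $g$ on $[-n,n]$, composed with $n\sin(x/n)$. That Bernstein polynomials preserve Lipschitz constants is classical (see \cite{BEP}).
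\end{remark}

\begin{remark}\label{earlier}
We close by comparing the proof of Theorem~\ref{main} with earlier ones. In \cite{AH}, for $g$ of compact support, one checks that $K(g)$ is integrable, computes its Fourier transform, and identifies the two sides of \eqref{identity} as convolutions with the same transform. One then cuts off a general $g$, bounds the Lipschitz constants of the cutoffs, and passes to the limit inside $K$ and on both sides of \eqref{identity}. Of that argument we keep only the differentiation of \eqref{kolm} and Fourier uniqueness, and the only fact we add is (a).

Arras and Houdr\'e (\cite[Theorem 3.1]{ArH}) obtain the identity for bounded Lipschitz functions, under a first moment assumption. They deduce it by truncation from the more general covariance representation of \cite{HPS}. Upadhye and Barman (\cite[Theorem 3.1]{UB}) start from the characteristic function, and their statement is for Schwartz functions. One can also use the Mecke formula for Poisson processes, which requires a Poisson construction of $X$ and a limit over the small jumps.

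The closest work concerns zero biasing. The probability $\mu/\sigma^2$ is the zero bias law of Goldstein and Reinert (\cite{GR}), and its description as the law of a uniform multiple of a square biased variable is standard (see \cite[Chapter 2]{CGS}). If $X^*$ has this law, then $\mu=\nu$ says that $X^*$ is distributed as $X+UY$, with $X$, $U$ and $Y$ independent. An equivalent statement, with the density of $UY$ written out, is derived in \cite[Proposition 3.1]{ArH} as a consequence of the Stein identity. Goldstein and Schmock showed that the relation characterizes infinite divisibility. I know their work through \cite{GK}, which reports that it uses the rule for zero biasing a sum by replacing one summand, and which also restates the relation in terms of characteristic functions (Remark 1.6 there).

Thus no novelty is claimed for $\mu$, $\nu$ or their equality, nor for the habit of testing an identity on exponentials. The simplification lies in the order of the argument. The equality $\hat\mu=\hat\nu$ is just \eqref{expo} divided by $it$, so it can be proved first, with no theory of zero biasing and no decomposition of $X$. It then yields the theorem for all Lipschitz functions, bounded or not.
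\end{remark}

\begin{thebibliography}{99}

\bibitem{ArH} Arras, B. and Houdr\'e, C.,
{\it On Stein's Method for Infinitely Divisible Laws with Finite First Moment},
Springer (2019). Numbering as in arXiv:1712.10051, version of February 2018.

\bibitem{AH} Averkamp, R. and Houdr\'e, C.,
Stein estimation for infinitely divisible laws.
{\it ESAIM Probab. Stat.} {\bf 10}, 269--276 (2006). Numbering as in arXiv:math/0412345.

\bibitem{B} Billingsley, P.,
{\it Probability and Measure}, 3rd ed., John Wiley \& Sons (1995).

\bibitem{BEP} Brown, B.M., Elliott, D. and Paget, D.F.,
Lipschitz constants for the Bernstein polynomials of a Lipschitz continuous function.
{\it J. Approx. Theory} {\bf 49}, 196--199 (1987).

\bibitem{CGS} Chen, L.H.Y., Goldstein, L. and Shao, Q.-M.,
{\it Normal Approximation by Stein's Method}, Springer (2011).

\bibitem{GK} Goldstein, L. and Kemp, T.,
Bias and division in the free world. arXiv:2403.19860 (2024).
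Numbering as in the version titled {\it Free zero bias and infinite divisibility}.

\bibitem{GR} Goldstein, L. and Reinert, G.,
Stein's method and the zero bias transformation with application to simple random sampling.
{\it Ann. Appl. Probab.} {\bf 7}, 935--952 (1997).

\bibitem{HPS} Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D.,
Interpolation, correlation identities, and inequalities for infinitely divisible variables.
{\it J. Fourier Anal. Appl.} {\bf 4}, 651--668 (1998).

\bibitem{S} Stein, C.,
Estimation of the mean of a multivariate normal distribution.
{\it Ann. Statist.} {\bf 9}, 1135--1151 (1981).

\bibitem{UB} Upadhye, N.S. and Barman, K.,
A unified approach to Stein's method for stable distributions.
arXiv:2004.07593 (2020).

\end{thebibliography}
\end{document}
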